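\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\IdErr}{\mathrm{IdErr}}
\newcommand{\IdP}{\mathrm{IdP}}
\newcommand{\GenErr}{\mathrm{GenErr}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\title{Short Proofs for Agnostic Language Identification and Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
H{\o}gsgaard and Pabbaraju showed that a best language in a countable collection, when one exists, can be identified from i.i.d.\ data at an almost exponential rate. They also showed that the rate can be arbitrarily slow when none exists. We give a simpler proof of this characterization, in which each half reduces to one expectation bound and one geometric series. The proof uses no tool beyond Markov's inequality, and it gives the slow rate at every sample size, where the original gives it infinitely often. We also include short proofs of their results on minimal identification and on generation.
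\end{abstract}

\section{Introduction}

A learner who is shown strings from an unknown language can be asked to name the language, or only to produce a further string from it. These tasks are called \textit{identification} and \textit{generation}. In the usual abstraction, a language is a subset of a countable universe $U$, and the learner knows a reference collection $\cC=\{L_1,L_2,\dots\}$.

For adversarially ordered examples, the theory of identification goes back to \citet{gold} and \citet{angluin}, and that of generation to \citet{km}. \citet{kmv} obtained rates for both tasks from i.i.d.\ examples, assuming that the support of the distribution is a language in $\cC$. \citet{hp} removed this assumption. Their \textit{agnostic} model has since been studied under differential privacy by \citet{li}. Almost exponential and arbitrarily slow rates also arise in agnostic classification \citep{hm} and regression \citep{hrw}.

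In this work, we simplify the proof of what we take to be the main theorem of \citet{hp}, the characterization of weak identification in their Theorems~1.1 and~1.2. The whole proof is in Appendix~\ref{app:main}. We then treat their remaining theorems, on which that proof does not depend.

\subsection{Agnostic identification}

Let $\cD$ be any distribution over $U$, and let $\Err_\cD(L)=\Prob_{x\sim\cD}[x\notin L]$. An identification algorithm $\cA$ receives a sample $S\sim\cD^n$ and independent randomness $r$, and returns an index. Its \textit{weak identification} error is
\[
\IdErr(\cA,\cD,\cC,n)=\E_{S,r}\big[\Err_\cD(L_{\cA(S,r)})\big]-\inf_{L\in\cC}\Err_\cD(L).
\]
We call a language, or its index, \textit{optimal} if it attains this infimum.

\begin{theorem}[Informal, see Theorems~\ref{thm:upper}--\ref{thm:slow}; due to \citealp{hp}]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] For every countable $\cC$ and every $g(n)=o(n)$, some algorithm has $\IdErr\lesssim e^{-g(n)}$ on every distribution that admits an optimal language.
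\item[(b)] In general, no algorithm is faster than exponential on all such distributions.
\item[(c)] For some countable $\cC$, the distributions with no optimal language force arbitrarily slow rates.
\end{enumerate}
\end{theorem}

The original proof of (a) runs pairwise margin tests within a growing window of languages. It uses Hoeffding's inequality to build an event on which the estimates in the window are all accurate, and then follows the tests on that event. \citet{li} keep this structure, turn the test into a signed-margin score, and tune the window to $g$. We need neither the window, the tests, nor the uniform accuracy event. We minimize the empirical error plus a penalty linear in the index. A single application of Markov's inequality then shows that an index at distance $d$ from the first optimal index is chosen with probability at most $e^{-d\,g(n)}$.

Penalized minimization is classical \citep{vc,bc}, and so is applying Markov's inequality to an exponential \citep{chernoff}. Aiming at the \textit{first} optimal index is the idea of \citet{hp}. What we add is the observation that a linear penalty does the work of both the window and the tests.

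The larger saving is in (c). The original proof imports a construction of a distribution and two interlocking sequences from \citet[Lemma~5.12]{bousquet}. It attaches random bits to the points, bounds the error along a subsequence, and applies the reverse Fatou lemma. We keep the random labels, a device familiar from \citet{devroye}, but draw them from growing alphabets. The learner's chances of covering a rare string then have a small \textit{sum} over all sample sizes, so one labeling defeats it at all of them. This removes the sequence lemma, the subsequence and the limiting argument. For binary classification, slow rates at every sample size are classical \citep[Theorem~7.2]{dgl}.

Part (b) remains a two-point argument, shortened by taking one of the two distributions to be a point mass.

\subsection{Agnostic generation}

A generation algorithm returns a string, and its error is
\[
\GenErr(\cA,\cD,n)=\Prob_{S,r}\big[\cA(S,r)\notin\supp(\cD)\setminus S\big].
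\]

\begin{theorem}[Informal, see Theorems~\ref{thm:nfl}--\ref{thm:gentight}; due to \citealp{hp}]
Without assumptions on $\cD$, the generation error can be kept close to $1$. If $\cC$ is finite and one of its languages lies inside $\supp(\cD)$, an exponential rate is achievable, and it cannot be improved in general.
\end{theorem}

Here the main simplification concerns the necessity of a further condition for infinite collections. The original proof converts a statistical learner into an online learner and then diagonalizes against the latter. We diagonalize against the statistical learner directly, which also covers randomized algorithms. The same shortcut works for minimal identification.

\section{Agnostic language identification}\label{sec:id}

Write $\N=\{1,2,\dots\}$, and let $\Err_S(L)$ be the fraction of the sample that lies outside $L$. Each theorem in this section corresponds to the one with the same number in \citet{hp}.

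\subsection{Almost exponential rate from a linear penalty}

The first optimal language has two kinds of competitors. The earlier ones are finitely many and strictly worse, so a vanishing penalty cannot rescue them. The later ones are no better, and the penalty handicaps each in proportion to its distance. This suggests Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{Weak Identification with a Linear Penalty}\label{alg}
\begin{algorithmic}[1]
\Require A sample $S$ of size $n$, a function $g:\N\to(0,\infty)$, a collection $\cC=\{L_1,L_2,\dots\}$
\State Set $\eta=\sqrt{g(n)/n}$
\State \Return the smallest index $i$ that minimizes $F(i)=\Err_S(L_i)+2\eta i$
\end{algorithmic}
\end{algorithm}

Every $i>1+1/(2\eta)$ has $F(i)>F(1)$. Hence the minimum exists, and finitely many membership queries find it.

\begin{theorem}[Almost Exponential Rate]\label{thm:upper}
Let $\cC$ be countable, let $\cD$ admit an optimal language, and let $g(n)=o(n)$ be positive. For all large enough $n$, Algorithm~\ref{alg} returns the first optimal index with probability at least $1-3e^{-g(n)}$. In particular,
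\[
\IdErr(\cA,\cD,\cC,n)\le 3e^{-g(n)}.
\]
\end{theorem}

\citet{hp} state their failure probability as $2f(n)e^{-n/(2f(n)^2)}$, for any $f(n)\to\infty$. Taking $g(n)=n/f(n)^2$ gives a bound that is eventually smaller. The same calculation also proves their bound for their own algorithm, as we note after the proof.

\subsection{No rate faster than exponential}

\begin{theorem}[Exponential Lower Bound]\label{thm:exp}
Suppose that a string $s_0$ belongs to $L\in\cC$ and to no other language of $\cC$, and that some $L'\in\cC$ contains a string $s_1\notin L$. For every algorithm $\cA$, there is a distribution $\cD$ admitting an optimal language such that $\IdErr(\cA,\cD,\cC,n)\ge e^{-5n}$ for infinitely many $n$.
\end{theorem}

The original hypothesis, that two languages each have a string found in no other, is a special case. The proof only asks what $\cA$ does on $n$ copies of $s_0$.

\subsection{Arbitrarily slow rate without an optimal language}

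\begin{theorem}[Slow Rate at Every Sample Size]\label{thm:slow}
There is a countable collection $\cC$ of infinite languages with the following property. For every algorithm $\cA$ and every $R:\N\to(0,1)$ with $R(n)\to0$, there is a distribution $\cD$ with no optimal language such that
\[
\IdErr(\cA,\cD,\cC,n)\ge R(n)/2\qquad\text{for every }n\ge1.
\]
\end{theorem}

The original bound is $R(n)/8$ for infinitely many $n$. In our instance, a string is a position together with a label, and a language picks one label for each position. At least $R(n)$ of the mass lies in blocks with at least $6^n$ positions, each having at least $6^n$ possible labels. To cover a string there, the learner must have seen its position or must guess its label. The chance of this is at most $(n+1)6^{-n}$, and these numbers sum to at most $1/2$.

\subsection{Minimal identification}

Let $\IdP(\cA,\cD,\cC,n)$ be the probability that the output is not an inclusion-minimal optimal language. A \textit{tell-tale} of $L$ is a finite subset of $L$ contained in no $L'\in\cC$ with $L'\subsetneq L$ \citep{angluin}. Let $\cP(\cC)$ be the set of distributions whose support contains a tell-tale of some optimal language. Following \citet{hp}, we consider only languages with an observed tell-tale. That is, we minimize $F(i)$ over those $i\le n$ for which $S$ contains a tell-tale of $L_i$, and return $1$ if there are none.

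\begin{theorem}[Minimal Identification Rate]\label{thm:min}
For every $\cD\in\cP(\cC)$ and every positive $g(n)=o(n)$, this algorithm has $\IdP(\cA,\cD,\cC,n)\le4e^{-g(n)}$ for all large enough $n$.
\end{theorem}

\begin{theorem}[Tell-Tales Must Be Supported]\label{thm:minlb}
There is a countable collection $\cC$, all of whose languages have tell-tales, with the following property. For every algorithm $\cA$, possibly randomized, some $\cD\notin\cP(\cC)$ admits an inclusion-minimal optimal language and has $\limsup_n\IdP(\cA,\cD,\cC,n)\ge1/2$.
\end{theorem}

\section{Agnostic language generation}\label{sec:gen}

In this section all languages are infinite. The four theorems correspond to Theorems~3.1, 3.2, 3.4 and~3.5 of \citet{hp}.

\subsection{Lower bound without assumptions}

Growing alphabets again give a bound at all sample sizes at once.

\begin{theorem}[Generation Lower Bound]\label{thm:nfl}
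Let $U=\N^2$ and $0<\varepsilon<1$. For every algorithm $\cA$, some $\cD$ with infinite support has $\GenErr(\cA,\cD,n)\ge1-\varepsilon$ for every $n\ge1$.
\end{theorem}

\subsection{Exponential rate with early witnesses}

Order each language by a fixed enumeration of $U$. Let $i(\cC,\cD)$ be the least $m$ such that every language whose first $m$ strings lie in $\supp(\cD)$ is contained in $\supp(\cD)$, or $\infty$ if there is no such $m$. It is finite whenever $\cC$ is finite.

\begin{theorem}[Generation Rate]\label{thm:gen}
For every countable $\cC$, there is an algorithm with the following guarantee. If $\supp(\cD)$ contains a language of $\cC$ and $i(\cC,\cD)<\infty$, then $\GenErr(\cA,\cD,n)\le ce^{-Cn}$ for some $c,C>0$ independent of $n$.
\end{theorem}

The original proof of this theorem is already short, and we repeat it only for completeness. The condition on $i(\cC,\cD)$ cannot be dropped.

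\begin{theorem}[Early Witnesses Are Needed]\label{thm:genlb}
There is a countable collection $\cC$ with the following property. For every algorithm $\cA$, possibly randomized, some $\cD$ whose support contains a language of $\cC$ has $i(\cC,\cD)=\infty$ and $\limsup_n\GenErr(\cA,\cD,n)\ge1/2$.
\end{theorem}

\subsection{Tightness of the rate}

\begin{theorem}[Generation Exponential Lower Bound]\label{thm:gentight}
Suppose that $L,L'\in\cC$ have finite intersection and $L\cup L'\ne U$. For every algorithm $\cA$, some $\cD$ whose support contains $L$ or $L'$ has $\GenErr(\cA,\cD,n)\ge e^{-2n}/4$ for infinitely many $n$.
\end{theorem}

\section*{Conclusion}

Both halves of the characterization of weak identification come from making a family of probabilities summable. A linear penalty does this over the competing languages, and growing alphabets do it over the sample sizes. Like the original argument, ours leaves a gap between the rate $e^{-o(n)}$ and the exponential lower bound. We have not addressed which collections allow a truly exponential rate.

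\appendix

\section{Proofs for Section~\ref{sec:id}}

\subsection{The main theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $k$ be the first optimal index, and put $\Delta_i=\Err_\cD(L_i)-\Err_\cD(L_k)\ge0$. Since $\eta\to0$, for large $n$ we have $\eta\le1$ and $\Delta_i\ge3k\eta$ for all $i<k$.

Fix $i\ne k$. For $x\sim\cD$, the variable $Y=\ind\{x\notin L_k\}-\ind\{x\notin L_i\}$ has mean $-\Delta_i$. As $e^y\le1+y+y^2$ on $[-1,1]$, we have $\E e^{\eta Y}\le1-\eta\Delta_i+\eta^2\le e^{\eta^2-\eta\Delta_i}$. Markov's inequality and independence give
\begin{equation}\label{eq:key}
\Prob[F(i)\le F(k)]
\;\le\;\E\,e^{n\eta(F(k)-F(i))}
\;\le\;e^{-n\eta^2\,[\Delta_i/\eta+2(i-k)-1]}
\;\le\;e^{-g(n)\,|i-k|}.
\end{equation}
The last step uses $n\eta^2=g(n)$, together with $\Delta_i\ge0$ if $i>k$ and $\Delta_i/\eta\ge3k$ if $i<k$. Summing over $i\ne k$, the algorithm misses $k$ with probability at most $\min\{1,\,2/(e^{g(n)}-1)\}\le3e^{-g(n)}$. The excess error is $0$ when it returns $k$, and at most $1$ otherwise.
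\end{proof}

\paragraph{Remark (the original algorithm).}
With $\eta=1/f(n)$, the rule of \citet{hp} returns the largest $i\le f(n)$ such that $\Err_S(L_j)-\Err_S(L_i)>2\eta$ for all $j<i$. Once $f(n)\ge k$, it returns $k$ whenever $k$ is the unique minimizer of $\Err_S(L_i)+2\eta\sgn(i-k)$ over $i\le f(n)$. For this score, \eqref{eq:key} holds with $\sgn(i-k)$ in place of $i-k$. So for large $n$ their rule fails with probability at most $f(n)e^{-n/f(n)^2}$, which proves their Theorem~2.1 as stated.

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Let $\cD_0$ be the point mass on $s_0$, and let $\cD_1$ give mass $1/3$ to $s_0$ and $2/3$ to $s_1$. Then $L$ is optimal for $\cD_0$ and $L'$ is optimal for $\cD_1$. If $q_n$ is the probability that $\cA$ outputs $L$ on $n$ copies of $s_0$, then
\[
\IdErr(\cA,\cD_0,\cC,n)=1-q_n,\qquad \IdErr(\cA,\cD_1,\cC,n)\ge 3^{-n}q_n/3.
\]
For each $n$, one of these is at least $3^{-n}/6\ge e^{-5n}$. One of the two distributions therefore serves for infinitely many $n$.
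\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Let $U=\N\times\{0,1,2,\dots\}$, and let $\cC$ consist of the graphs of the functions $\N\to\{0,1,2,\dots\}$ that are eventually zero. This collection is countable.

Let $K\in\N$ be random with $\Prob[K\ge n]=\sup_{j\ge n}R(j)$ for $n\ge2$. Given $K$, let $W$ be uniform on $\{6^K+1,\dots,2\cdot6^K\}$. For a sequence $z$ of positive integers, let $\cD_z$ be the law of $(W,z_W)$. Every language has positive error under $\cD_z$, because $W$ is unbounded and $z$ is never zero. The graph of $(z_1,\dots,z_t,0,0,\dots)$ has error $\Prob[W>t]\to0$. Thus the infimum is $0$ and is not attained.

Take $S\sim\cD_z^n$ and $r$ independent of $(K,W)$, and set
\[
c_n(z)=\Prob\big[(W,z_W)\in L_{\cA(S,r)}\;\big|\;K\ge n\big],
\qquad\text{so that}\qquad
\IdErr(\cA,\cD_z,\cC,n)\ge R(n)\,(1-c_n(z)).
\]
Now draw each $z_w$ independently and uniformly from $\{1,\dots,w\}$. Given $K\ge n$, the position $W$ occurs in the sample with probability at most $n6^{-n}$. If it does not occur, then given $(K,W,S,r)$ the label $z_W$ is still uniform on more than $6^n$ values, and the output language contains exactly one string at position $W$. Hence
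\[
\E_z\sum_{n\ge1}c_n(z)\;\le\;\sum_{n\ge1}(n+1)6^{-n}\;\le\;\sum_{n\ge1}3^{-n}\;=\;\frac12 .
\]
Some $z$ therefore has $c_n(z)\le1/2$ for every $n$, and we take $\cD=\cD_z$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Minimal identification}\label{app:min}

\begin{proof}[Proof of Theorem~\ref{thm:min}]
Let $I$ be the set of indices whose language has a tell-tale in $\supp(\cD)$. Let $k$ be the first optimal index in $I$, with such a tell-tale $T$. Every proper sublanguage of $L_k$ in $\cC$ misses a string of $T$, and so has larger error. Thus $L_k$ is an inclusion-minimal optimal language.

Almost surely, every index considered by the algorithm lies in $I$. For large $n$, the proof of \eqref{eq:key} applies to all $i\in I\setminus\{k\}$, and $k$ is considered unless $T\nsubseteq S$. The failure probability is therefore at most $3e^{-g(n)}+\sum_{x\in T}e^{-n\cD(x)}$. This is eventually at most $4e^{-g(n)}$, since $g(n)=o(n)$.
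\end{proof}

The proofs of Theorems~\ref{thm:minlb} and~\ref{thm:genlb} use phases in the manner of \citet{gold}, as the original proofs do. They also borrow from \citet{hp} the idea of weights that decay fast enough for a sample to reveal an exact prefix.

Let $J_1,J_2,\dots$ be i.i.d.\ with $\Prob[J_1=t]=a4^{-t^2}$ for $t\in\N$, where $a\in[1,4]$ normalizes. For a sequence $x=(x_1,x_2,\dots)$ of strings, let $\cD_x$ be the law of $x_{J_1}$. Put $n_t=4^{t^2+t}$, and let $E_t$ be the event $\{J_1,\dots,J_{n_t}\}=\{1,\dots,t\}$. A union bound gives
\[
1-\Prob[E_t]\;\le\;te^{-4^t}+n_t\,\Prob[J_1>t]\;\le\;te^{-4^t}+2\cdot4^{-t}\;\longrightarrow\;0 .
\]
On $E_t$, the sample $(x_{J_1},\dots,x_{J_{n_t}})$ contains exactly the strings $x_1,\dots,x_t$. Changing later terms of $x$ then changes neither the sample nor the algorithm's output.

\begin{proof}[Proof of Theorem~\ref{thm:minlb}]
Let $U=\mathbb{Q}\cup\{\infty\}$, and let $\cC$ consist of the sets $L_q=\{u\in U:u\le q\}$ for $q\in U$. Each $L_q$ has the tell-tale $\{q\}$. Let $x$ be a strictly increasing sequence of rationals with supremum $q\in U$. Under $\cD_x$, the optimal languages are those containing $L_q$, so $L_q$ is the only correct output. Every finite subset of the support lies in some $L_{x_t}\subsetneq L_q$, so $\cD_x\notin\cP(\cC)$.

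Suppose that $\limsup_n\IdP<1/2$ for all such $\cD_x$. We build a sequence in phases, starting from $t_0=0$. In phase $i\ge1$, provisionally extend the $t_{i-1}$ terms already fixed by rationals in $(i-1,i)$ that strictly increase to $i$. By assumption, there is $t_i>t_{i-1}$ such that, with probability above $1/2$, the event $E_{t_i}$ occurs and $\cA$ outputs $L_i$ on $n_{t_i}$ examples. Fix the first $t_i$ terms and discard the rest.

The final sequence increases to $\infty$. Yet under its distribution, $\cA$ outputs $L_i\ne L_\infty$ with probability above $1/2$ at each sample size $n_{t_i}$. This contradicts the assumption.
\end{proof}

\section{Proofs for Section~\ref{sec:gen}}

\begin{proof}[Proof of Theorem~\ref{thm:nfl}]
Let $M=\lceil1/\varepsilon\rceil$, and draw each $z_w$ independently and uniformly from $\{1,\dots,M4^w\}$. Let $\cD_z$ give mass $2^{-w}$ to $(w,z_w)$. To succeed, the algorithm must guess the label of an unseen position. Hence
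\[
\E_z\sum_{n\ge1}\big(1-\GenErr(\cA,\cD_z,n)\big)
\le\sum_{w\ge1}\sum_{n\ge1}\frac{(1-2^{-w})^n}{M4^w}
\le\sum_{w\ge1}\frac{2^{-w}}{M}\le\varepsilon .
\]
Choose a $z$ for which the sum is at most $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}, following \citet{hp}]
Among the first $n$ languages, choose one with the longest initial segment contained in $S$, and output its next string. Let $m=i(\cC,\cD)$ and $L_k\subseteq\supp(\cD)$. Suppose that $n\ge k$ and that $S$ contains the first $m$ strings of $L_k$. Then the first $m$ strings of the chosen language lie in the support, so the whole language does, and the output is valid and new. For $n\ge k$ the error is thus at most $me^{-pn}$, where $p>0$ is the least mass among the first $m$ strings of $L_k$. A larger leading constant covers $n<k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:genlb}]
Let $U=\N^2$, with any enumeration. Let $\cC$ consist of the columns $\{i\}\times\N$, the row $\N\times\{1\}$, and all cofinite sets. Call $\cD$ \textit{admissible} if its support contains a language of $\cC$ and has infinite complement. Such a $\cD$ has $i(\cC,\cD)=\infty$. Indeed, for any $m$, delete from $U$ the unsupported strings that precede the $m$-th supported string. What remains is a language that begins with $m$ supported strings and is not contained in the support.

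Suppose that $\limsup_n\GenErr<1/2$ for every admissible distribution. We use $\cD_x$, $n_t$ and $E_t$ from Appendix~\ref{app:min}, and start from $t_0=0$. In phase $i\ge1$, provisionally extend the $t_{i-1}$ terms already fixed by $(i,1),(i,2),\dots$. The resulting $\cD_x$ is admissible. So there is $t_i>t_{i-1}$ such that, with probability above $1/2$, the event $E_{t_i}$ occurs and $\cA$ outputs some $x_t$ with $t>t_i$ on $n_{t_i}$ examples. Fix the first $t_i$ terms and discard the rest of column $i$.

The final support contains the row and meets each column in a finite set, so the final distribution is admissible. Yet at each sample size $n_{t_i}$, the algorithm outputs a discarded string with probability above $1/2$. This contradicts the assumption.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gentight}]
Pick $s\notin L\cup L'$, and let $m=|L\cap L'|$. Take distributions $\cD_0$ and $\cD_1$ with supports $L\cup\{s\}$ and $L'\cup\{s\}$, each giving mass $1/2$ to $s$. For $n>m$, consider the sample that lists $L\cap L'$ and then repeats $s$. Under both distributions it has probability at least $c2^{-n}$, for some $c>0$ independent of $n$. The sets of correct outputs on this sample, $L\setminus L'$ and $L'\setminus L$, are disjoint. The two errors therefore sum to at least $c2^{-n}$, which exceeds $e^{-2n}/2$ for large $n$. So one of the two distributions has error at least $e^{-2n}/4$ for infinitely many $n$.
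\end{proof}

\end{document}
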